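# Sparse flat matrices for matroids glued along a tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flat matrix with at most $b$ nonzero entries per column gives a simple $b$-approximation for matroid covering. We determine how large $b$ must be for each minor-closed class of binary matroids whose members have tree-decompositions of bounded adhesion into pieces that lie in the class and are bounded-rank perturbations of graphic or cographic matroids. In rank $r$ the answer is $\Theta(\log r)$, $\Theta(\sqrt{\log r})$ or $O(1)$. Two explicit families of minors decide which case holds, and all three cases occur. In particular, a minor-closed class of regular matroids has flat matrices of bounded column weight if and only if it omits a cographic matroid, whereas this is false for binary matroids. The main tool is a gluing theorem for sparse representations over any finite field.

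## 1 Introduction

We study the following problem: given a minor-closed class of matroids, how sparse can the flat matrices of its members be? Flat matrices were introduced in [1] for covering a matroid by few independent sets. If each column has at most $b$ nonzero entries, then the algorithm FMA of [1] has approximation ratio $b$. The incidence matrix of a graph, for instance, gives ratio 2 for arboricity. Let $\kappa(M)$ be the least possible $b$ for a matroid $M$. Let $\kappa_{\mathcal M}(r)$ be its maximum over the members of a class $\mathcal M$ of rank at most $r$.

The closest earlier results concern the basis number of a graph $G$, which is the least maximum column weight of a binary representation of $M^*(G)$. Geniet and Giocanti [7] proved that it is bounded for graphs with an excluded minor. Their proof includes a gluing theorem for tree-decompositions of graphs (see also [10]). Knauer [9] proved a logarithmic bound for all graphs and all regular matroids, and cographic matroids show that this order is needed. These results suggest that cographic matroids are the only obstruction to bounded $\kappa$. We find a second obstruction, which we call *towers*, and show that gluing sparse pieces along a tree creates no other.

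Call a minor-closed class of binary matroids *decomposable* if its members have tree-decompositions of bounded adhesion whose torsos lie in the class and are bounded-rank perturbations of graphic or cographic matroids. The precise definitions are in Sections 2 and 5.1, and towers are defined in Section 4.

**Theorem 1.1** *Let $\mathcal M$ be a decomposable minor-closed class of binary matroids.*

1. *If $\mathcal M$ contains all cographic matroids, then $\kappa_{\mathcal M}(r)=\Theta(\log r)$.*
2. *If $\mathcal M$ omits a cographic matroid and contains all binary towers, then $\kappa_{\mathcal M}(r)=\Theta(\sqrt{\log r})$.*
3. *If $\mathcal M$ omits a cographic matroid and a binary tower, then $\kappa_{\mathcal M}(r)=O(1)$.*

The lower bounds hold for all flat matrices, and the upper bounds are attained by binary representations. We use [7] and [9] for individual torsos. The new part is the lower bound for towers together with the following theorem.

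**Theorem 1.2** *Let $M$ be a matroid of rank $r\ge2$ represented over $\mathrm{GF}(q)$, and let $k,b\ge1$. Suppose that $M$ has a tree-decomposition of adhesion at most $k$ in which every node has a $b$-sparse torso.*

1. *$M$ has a random representation in which each column has expected weight at most $2kq^kb$.*
2. *$M$ has a representation with column weights $O_{q,k}(b+\sqrt{b\log r})$.*
3. *If $M$ has no minor isomorphic to the tower $T_t$ over $\mathrm{GF}(q)$, then $M$ has a representation with column weights $O_{q,k,t}(b)$.*

Every minor-closed class of regular matroids is decomposable. For general binary classes, decomposability is a hypothesis. It is modelled on the structure theory announced by Geelen, Gerards and Whittle [5], which has further ingredients such as vortices. We do not use that theory, and we do not classify all minor-closed binary classes.

## 2 Preliminaries

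Let $M$ have ground set $S$ and rank function $\rho$. Our terminology follows [11]. A row of a matrix with columns indexed by $S$ *meets* $X\subseteq S$ if it has a nonzero entry in $X$. The matrix is a *flat matrix* of $M$ if

- the zero set of every row is a flat, and
- every $X\subseteq S$ is met by at least $\rho(X)$ rows.

This is the recursive definition of [1], with the rank condition imposed on the matrix itself as well as on its submatrices. Indeed, the common zero set of the rows missing $X$ contains $X$ and is met by the same rows as $X$. Every representation of $M$ is a flat matrix.

Let $\mathbb F=\mathrm{GF}(q)$. We regard a represented matroid as a family $S$ of vectors spanning a space $V$, and write $\langle A\rangle$ for the span of $A$. The *weight* $|z|$ of $z\in\mathbb F^I$ is its number of nonzero entries. A family of vectors is *$b$-sparse* if some injective linear map from its span to a space $\mathbb F^I$ gives every member weight at most $b$. A *retraction* onto a subspace $P$ is a linear map onto $P$ that fixes $P$ pointwise.

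We use two theorems on density. By Edmonds [3], $S$ is a union of $N$ independent sets if and only if $|X|\le N\rho(X)$ for all $X\subseteq S$. The second theorem is the following.

**Theorem 2.1** (Geelen and Whittle [6]) *There is an integer $\mu(q,m)\ge 1$ such that every simple $\mathrm{GF}(q)$-representable matroid of rank $r$ with no $M(K_m)$ minor has at most $\mu(q,m)\,r$ elements.*

A *tree-decomposition* of $M$ is a rooted tree together with an assignment of each element to one node. Let $S_v$ consist of the elements assigned to $v$ and its descendants. The *port* of the edge from $v$ to its parent is
$$P_v=\langle S_v\rangle\cap\langle S-S_v\rangle ,$$
and $P_v=0$ at the root. The *adhesion* is $\max_v\dim P_v$.

A *torso* at $v$ consists of the elements assigned to $v$ and, for each edge at $v$, a family of vectors spanning its port. All torsos at $v$ span the same space $W_v$. Let $X_v$ consist of the elements assigned to $v$ and all vectors of the ports at $v$.

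For an edge $e$ at $v$, let $A_e$ be the set of elements on the side of $e$ away from $v$, and let $P_e$ be the port of $e$.

**Lemma 2.2** *For each edge $e$ at $v$, let $L_e\subseteq\langle A_e\rangle$ be a subspace with $L_e\cap P_e=0$. Then the sum $W_v+\sum_eL_e$ is direct.*

*Proof.* The space $\langle S-A_e\rangle$ contains $W_v$ and every $L_f$ with $f\ne e$. Hence, in a vanishing sum, the term from $L_e$ lies in $L_e\cap P_e=0$. □

**Lemma 2.3** *For each edge $e$ at $v$ there is a subspace $Z_e$, spanned by elements of $A_e$, with $\langle A_e\rangle=P_e\oplus Z_e$. Moreover, some torso at $v$ is a minor of $M$.*

*Proof.* Choose $Z_e$ maximal among the subspaces spanned by elements of $A_e$ that meet $P_e$ trivially. Then $A_e\subseteq P_e\oplus Z_e$, and the projections of the elements of $A_e$ span $P_e$. By Lemma 2.2, contracting spanning sets of all the $Z_e$ leaves a torso at $v$. □

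## 3 Gluing sparse representations

In this section and in Section 4.2, $M$ satisfies the hypotheses of Theorem 1.2. Put
$$\beta=2kb,\qquad \delta=q^{-k},\qquad \alpha=\delta^2/(4\ln q).$$

### 3.1 A general construction

For each node $v$ there is a linear map $\psi_v:W_v\to\mathbb F^{R_v}$ with kernel $P_v$ such that $|\psi_v(x)|\le\beta$ for all $x\in X_v$. To see this, embed $W_v$ in $\mathbb F^I$ so that a torso has weights at most $b$. The vectors of $X_v$ then have weight at most $kb$, and $P_v\subseteq\mathbb F^J$ for some $J\subseteq I$ with $|J|\le kb$. Pass to $\mathbb F^{I-J}\oplus(\mathbb F^J/P_v)$ and choose any coordinates on the second summand. We take the sets $R_v$ to be pairwise disjoint.

The following procedure builds a representation from the root downwards. Coordinates that are not specified are zero.

**Algorithm GC** (General Construction)
input: $M$, its tree-decomposition, and the maps $\psi_v$
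output: a linear map $\varphi:V\to\mathbb F^{\bigcup_vR_v}$

For each node $v$, parents before children, $\varphi$ is already defined on $P_v$. Do the following.

1. Let $I_v$ be the set of coordinates that are not identically zero on $\varphi(P_v)$.
2. Choose a retraction $\pi:W_v\to P_v$.
3. Choose a linear map $\sigma:W_v\to\mathbb F^{I_v}$ vanishing on $P_v$.
4. For $x\in W_v$, set $\varphi(x):=\varphi(\pi x)+\sigma(x)+\psi_v(x)$.

**Lemma 3.1** *For all choices, $\varphi$ is well defined and injective. Hence $\varphi(S)$ represents $M$.*

*Proof.* We have $W_v\subseteq\langle S_v\rangle$, and $W_u\subseteq\langle S-S_v\rangle$ for every node $u$ processed before $v$. So $W_v$ meets the sum of the earlier spaces exactly in $P_v$, where step 4 changes nothing. Thus $\varphi$ is well defined. It also follows that $V=\bigoplus_vC_v$, where $C_v$ is any complement of $P_v$ in $W_v$.

Let $x=\sum_vx_v\ne0$ with $x_v\in C_v$, and choose a deepest $v$ with $x_v\ne0$. The space $\varphi(W_u)$ vanishes on $R_v$ unless $u$ is $v$ or a descendant of $v$. Therefore $\varphi(x)$ equals $\psi_v(x_v)\neq0$ on $R_v$. □

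Each coordinate in $I_v$ is nonzero on a fraction $1-1/q$ of $P_v$. As in the Plotkin bound, this gives
$$(1-1/q)\,|I_v|=\frac1{|P_v|}\sum_{p\in P_v}|\varphi(p)|.\tag{1}$$
The zero vector makes up at least a fraction $\delta$ of this average. This small saving pays for the new coordinates.

**Proof of Theorem 1.2(1).** Choose every $\sigma$ uniformly at random, and put $K=\beta/\delta$. Suppose inductively that $\mathbb E|\varphi(p)|\le K$ for all $p\in P_v$. For $x\in X_v-P_v$, given the earlier choices, $\varphi(\pi x)+\sigma(x)$ is uniform in $\mathbb F^{I_v}$. By (1),
$$\mathbb E|\varphi(x)|\le(1-\delta)K+\beta=K.$$
This covers the elements assigned to $v$ and the ports of its children. □

### 3.2 A construction with small maximum weight

To control all columns at once, we take the values of $\sigma$ in a code. The code is found by the Gilbert–Varshamov argument.

**Lemma 3.2** *Suppose that $|\varphi(p)|\le K$ for all $p\in P_v$, and let $d\ge0$ be an integer with $k+d\le\alpha K$. Let $\pi:W_v\to P_v$ be a retraction, and let $\eta:W_v\to\mathbb F^d$ be linear and zero on $P_v$. Then $\sigma$ can be chosen so that, for all $x\in X_v$,*

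*(a) if $\eta(x)\ne0$, then $|\varphi(x)|\le(1-\delta/2)K+\beta$;*

*(b) if $\eta(x)=0$, then $|\varphi(x)|\le|\varphi(\pi x)|+\beta$.*

*Proof.* By (1), a uniform vector of $\mathbb F^{I_v}$ has mean weight at most $(1-\delta)K$, and $|I_v|\le2K$. By Hoeffding's inequality, its weight exceeds $(1-\delta/2)K$ with probability at most $e^{-\delta^2K/4}=q^{-\alpha K}$.

Choose a linear map $\Gamma:\mathbb F^d\to\mathbb F^{I_v}$ uniformly at random. For $p\in P_v$ and $z\ne0$, the vector $\varphi(p)+\Gamma(z)$ is uniform. There are fewer than $q^{k+d}\le q^{\alpha K}$ such pairs. So for some $\Gamma$ all these vectors have weight at most $(1-\delta/2)K$. Take $\sigma=\Gamma\circ\eta$. □

**Proof of Theorem 1.2(2).** We maintain a bound $K_v$ for the weights on $P_v$. At the root it is
$$K_0=\max\{2\beta/\delta,\ (4k+2)/\alpha\}.$$
Let $r_v$ be the sum of $\dim(W_u/P_u)$ over all $u$ in the subtree rooted at $v$. At the root this sum is $r$.

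At $v$, take any $\pi$ and put $d=\lfloor\alpha K_v\rfloor-k$. Call a child $c$ *unlucky* if $\eta$ vanishes on some vector of $P_c-P_v$. For a uniform $\eta$ vanishing on $P_v$, a given child is unlucky with probability at most $q^{k-d}\le q^{-\alpha K_v/2}$. So we can fix $\eta$ such that
$$\sum_{c\text{ unlucky}}r_c\le q^{-\alpha K_v/2}\,r_v.\tag{2}$$
Apply Lemma 3.2. Since $K_v\ge2\beta/\delta$, the bound in (a) is at most $K_v$. All vectors of $X_v$ thus have weight at most $K_v+\beta$. We may put $K_c=K_v+\beta$ for unlucky children and $K_c=K_v$ for the others.

Suppose that $r_v\ge1$ and that the path from the root to $v$ contains $j$ unlucky nodes. The parent of the $i$th one has bound $K_0+(i-1)\beta\ge i\beta$. Now (2) gives $1\le r\,q^{-\alpha\beta j^2/4}$. Hence
$$K_v=K_0+j\beta\le K_0+2\sqrt{(\beta/\alpha)\log_qr}.$$
If $r_v=0$, then $X_v\subseteq P_v$, so its vectors have already been bounded at the parent of $v$. □

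## 4 Towers

Is the term $\sqrt{\log r}$ necessary, and if so, for which matroids? Both questions are answered by the following family.

Take a rooted tree of height $h$ in which every non-leaf node has one child for each pair $1\le i<j\le n$, where $n\ge2$. Label the root by a vector $y$, the *tip*. Give each non-leaf node $a$ its own vectors $g_{a,1},\dots,g_{a,n-1}$, the *generators*, and put $g_{a,n}=0$. If $a$ has label $x_a$, label its child $(i,j)$ by
$$x_a+g_{a,i}-g_{a,j}.\tag{3}$$
When the tip and all generators are linearly independent, the labels represent a simple matroid, the *tower* $T_{h,n}$.

Thus $T_{h,n}$ is an iterated parallel connection of copies of $T_{1,n}$, and contracting the tip of $T_{1,n}$ gives $M(K_n)$. Write $T_t=T_{t,t}$. It contains $T_{h,n}$ as a restriction whenever $h,n\le t$.

### 4.1 A lower bound

**Theorem 4.1** *Let $K\ge1$ and $n=(K+1)q^K+1$. Then $\kappa(T_{K,n})>K$. Consequently, a class containing all towers over $\mathbb F$ has $\kappa_{\mathcal M}(r)=\Omega_q(\sqrt{\log r})$.*

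*Proof.* Suppose that a flat matrix of $T_{K,n}$ has all column weights at most $K$. We show that every non-leaf node $a$ has a child of larger weight.

For each row meeting $x_a$, choose a linear functional $f$ that vanishes on the zero set of the row and has $f(x_a)=1$. This is possible because the zero set is a flat. If $f(g_{a,i})=f(g_{a,j})$, then by (3) the row also meets the child $(i,j)$.

There are at most $K$ such functionals. So there are indices $i_0<\dots<i_{K+1}$ such that each functional is constant on $g_{a,i_0},\dots,g_{a,i_{K+1}}$. Each of the children $(i_0,i_1),\dots,(i_0,i_{K+1})$ is then met by every row meeting $x_a$. These $K+1$ children are independent, so at least $K+1$ rows meet them. One of those rows misses $x_a$, and a child that it meets has larger weight than $x_a$.

The root has weight at least 1, so some leaf has weight at least $K+1$, a contradiction. Finally, $T_{K,n}$ has at most $n^{2K}=q^{O(K^2)}$ elements. □

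### 4.2 Towers are the only obstruction

Assume now that $M$ has no $T_t$ minor, where $t\ge2$. We give each port vector a bounded cost, which records how it can be assembled from towers below the port. We then arrange that whenever Lemma 3.2(b) lets the weight of a port vector increase, its cost increases too.

A *tower of height $h$ on $y$* will mean a labelling (3), with $n=t$, by vectors of $V$ and with tip $y$. A *certificate* at a node $v$ consists of a subspace $Z$ spanned by elements of $S_v$ and a list of towers on nonzero tips $y_1,\dots,y_s\in P_v$, such that:

- **(C1)** every label is congruent modulo $Z$ to a scalar multiple of an element of $S_v$;
- **(C2)** $Z\cap P_v=0$, and the generators of all the towers together are linearly independent modulo $Z+P_v$.

Its *value* is $y_1+\dots+y_s$. Its *cost* is $\sum_i(t-h_i)$, where $h_i$ is the height of the $i$th tower.

By (C1) and (C2), contracting $Z$ exhibits $T_{h_i,t}$ as a minor of $M$. Hence $h_i<t$, and every tower contributes at least 1 to the cost.

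Let $\gamma_v(x)$ be the least cost of a certificate at $v$ with value $x$. The empty list gives $\gamma_v(0)=0$. By Lemma 2.3, every $x\in P_v$ is the value of a certificate with at most $k$ towers of height 0. Thus
$$0\le\gamma_v(x)\le kt\qquad(x\in P_v).$$

We next explain how certificates move up the tree. Fix one certificate at each of some children of $v$, and let $Z_0$ be the sum of their subspaces. The generators of the certificate at $c$ are differences of labels, so they lie in $\langle S_c\rangle$. Lemma 2.2 and (C2) therefore give:
$$W_v\cap Z_0=0,\text{ and all the generators together are independent modulo }W_v+Z_0.\tag{4}$$

Call a subspace $F\subseteq W_v$ *contractible* if it is spanned by tips of the fixed certificates and $F\cap P_v=0$. In that case $Z_0+F$ is spanned by elements of $S_v$, by (C1), and it meets $P_v$ trivially, by (4). Adding to $F$ a tip outside $P_v+F$ keeps it contractible.

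Suppose that all tips at a child $c$ lie in $P_v\oplus F$. Discard the towers at $c$ whose tips lie in $F$. Replace each remaining tip by its projection on $P_v$, keeping the generators. The labels change only by vectors of $F$. So we obtain a certificate at $v$ with subspace $Z_0+F$, which we call the *transfer* of $c$ along $F$.

**Lemma 4.2** *Let the fixed certificate at $c$ have value $x$ and cost $\gamma$. Let $F$ be contractible, and let $p\in P_v$ satisfy $x-p\in F$. Then $\gamma_v(p)\le\gamma$. The inequality is strict if some tip at $c$ lies in $F$ or lies outside $P_v+F$.*

*Proof.* While some tip at $c$ lies outside $P_v+F$, add it to $F$. The transfer along the resulting subspace has value $p$ and cost at most $\gamma$. In either of the two stated cases, at least one tower is discarded. □

Taking $F=0$ gives
$$\gamma_v(x)\le\gamma_c(x)\qquad(x\in P_v\cap P_c).\tag{5}$$

The next lemma is the main step. Its maximal contraction is in the spirit of the way odd clique minors are obtained from ordinary ones in graphs [13].

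**Lemma 4.3** *There is $N=N(q,k,t)$ such that every node $v$ has retractions $\pi_1,\dots,\pi_N:W_v\to P_v$ with the following property. If $c$ is a child of $v$, $x\in P_c-P_v$, and $\pi_1x=\dots=\pi_Nx=p$, then $\gamma_v(p)<\gamma_c(x)$.*

*Proof.* By Ramsey's theorem, choose $m$ so that every colouring of the edges of $K_m$ with $q^{k+1}t$ colours has a monochromatic $K_{t+2}$. Put
$$N_0=q^{k+1}\mu(q,m),\qquad N=q^{2k}N_0.$$

Split the pairs $(c,x)$ with $x\in P_c-P_v$ into $q^k$ families, each containing at most one pair $(c,x_c)$ for each child $c$. Fix one family and one $p\in P_v$. Let $\mathcal C$ be the set of children in this family with
$$\gamma_c(x_c)\le\gamma_v(p).\tag{6}$$
It suffices to find $N_0$ retractions such that each $x_c$ with $c\in\mathcal C$ is sent by one of them to a vector other than $p$.

For each $c\in\mathcal C$, fix a cheapest certificate with value $x_c$. Choose a maximal contractible subspace $F$ such that
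$$x_c-p\notin F\quad\text{for all }c\in\mathcal C.\tag{7}$$
The zero subspace satisfies (7), because $x_c\notin P_v$. Let $D\subseteq W_v/F$ be the set of images of the tips that lie outside $P_v+F$. For $D'\subseteq D$, let $\rho'(D')$ be its rank modulo $P_v$.

*Claim.* Every $D'\subseteq D$ satisfies $|D'|\le N_0\,\rho'(D')$.

We first deduce the lemma from the claim. By Edmonds' theorem, $D$ is a union of $N_0$ sets $D_i$, possibly empty, that are independent modulo $P_v$. Add to $F$ tips representing $D_i$, and extend the result to a maximal contractible subspace $F_i$. All tips lie in $P_v\oplus F_i$. Choose a retraction $\pi_i$ vanishing on $F_i$. Then $\pi_ix_c=p$ holds only if $x_c-p\in F_i$.

Let $c\in\mathcal C$. If all tips at $c$ lie in $P_v+F$, then $\pi_ix_c\ne p$ for all $i$, by (7). Otherwise some tip at $c$ lies in some $F_i$. Then Lemma 4.2 and (6) give $\pi_ix_c\ne p$, as required.

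It remains to prove the claim. Suppose that $D'$ violates it.

*Step 1: a clique of tips.* A uniformly random retraction of $W_v/F$ onto $P_v$ kills each vector of $D'$ with probability at least $q^{-k}$. So some subspace of $W_v/F$ meeting $P_v$ trivially contains more than $q\,\mu(q,m)\rho'(D')$ vectors of $D'$. These vectors have rank at most $\rho'(D')$, and each parallel class among them has at most $q-1$ members. By Theorem 2.1 they have an $M(K_m)$ minor.

Graphic matroids are uniquely representable over $\mathbb F$, up to row operations and column scaling [11]. Hence there are a contractible subspace $F'\supseteq F$, vectors $u_1,\dots,u_m\in W_v$ that are affinely independent modulo $P_v+F'$, and tips $y_{ij}$ for $i<j$, such that $y_{ij}$ is a nonzero multiple of $u_i-u_j$ modulo $F'$.

*Step 2: a child for each edge.* The subspace $F+\langle y_{ij}\rangle$ is contractible and larger than $F$. By maximality, there is a child $c=c(i,j)\in\mathcal C$ with
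$$x_c-p\in F+\langle y_{ij}\rangle .$$
By Lemma 4.2 and (6), all tips at $c$ lie in $P_v+F+\langle y_{ij}\rangle$. They do not all lie in $P_v+F$, since that would give
$$x_c-p\in(P_v+F)\cap(F+\langle y_{ij}\rangle)=F,$$
contrary to (7).

So the tips at $c(i,j)$ span exactly $\langle u_i-u_j\rangle$ modulo $P_v+F'$. In particular, the children $c(i,j)$ are distinct. Choose a tower at $c(i,j)$ whose tip $z_{ij}$ lies outside $P_v+F$, and let $h_{ij}$ be its height. Then
$$z_{ij}\equiv p_{ij}+\varepsilon_{ij}(u_i-u_j)\pmod{F'},\qquad p_{ij}\in P_v,\quad\varepsilon_{ij}\ne0.$$

Colour the edge $ij$ by $(p_{ij},\varepsilon_{ij},h_{ij})$. By the choice of $m$, there are $t+2$ indices on which the colour is a constant $(p',\varepsilon,h)$. Rename them $1,\dots,t+2$, preserving their order.

*Step 3: a cheaper certificate for $p$.* Put $F''=F'+\langle y_{t+1,t+2}\rangle$, which is contractible. Transfer the child $c(t+1,t+2)$ along $F''$. The result has value $p$, and by (6) its cost is at most $\gamma_v(p)$. Discarding a tower would make the cost smaller than $\gamma_v(p)$, so none is discarded. Hence $p'\ne0$, and the transfer contains a tower of height $h$ on $p'$.

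Replace this tower by the following tower of height $h+1$ on $p'$. The generators at its root are $\varepsilon(u_i-u_t)$ for $i<t$. The child $(i,j)$ of the root then has label
$$p'+\varepsilon(u_i-u_j)\equiv z_{ij}\pmod{F''}.$$
Below that child, use the generators of the tower on $z_{ij}$.

Condition (C1) holds for the subspace $Z_0+F''$. For (C2), the new root generators lie in $W_v$ and are independent modulo $P_v+F''$. All other generators come from distinct towers of the fixed certificates, because the children $c(i,j)$ are distinct. So (C2) follows from (4).

We have a certificate at $v$ with value $p$ and cost less than $\gamma_v(p)$. This contradiction proves the claim. □

**Proof of Theorem 1.2(3).** Put
$$K=\max\{2\beta(kt+1)/\delta,\ k(N+1)/\alpha\}.$$
We run GC and maintain
$$|\varphi(x)|\le K-\beta kt+\beta\gamma_v(x)\qquad(x\in P_v).\tag{8}$$
This holds at the root, and it implies that all weights on $P_v$ are at most $K$.

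At $v$, take the retractions of Lemma 4.3. Apply Lemma 3.2 with $\pi=\pi_1$, $d=kN$ and
$$\eta(x)=(\pi_ix-\pi_1x)_{1\le i\le N},$$
where $P_v^N$ is embedded in $\mathbb F^{kN}$. Let $c$ be a child and $x\in P_c$.

- If $x\in P_v$, then (8) at $c$ follows from (5).
- If $\eta(x)\ne0$, then $|\varphi(x)|\le(1-\delta/2)K+\beta\le K-\beta kt$.
- If $x\notin P_v$ and $\eta(x)=0$, then $\gamma_v(\pi x)\le\gamma_c(x)-1$ by Lemma 4.3. So (8) at $c$ follows from Lemma 3.2(b).

Thus (8) holds at every node, and every element has weight at most $K+\beta=O_{q,k,t}(b)$. □

## 5 Applications

In this section all matroids are binary.

### 5.1 Decomposable classes

Two matroids on the same ground set, with row spaces $U$ and $U'$, are *$\ell$-close* if $U\cap U'$ has codimension at most $\ell$ in $U+U'$. This relation is preserved when both matroids are dualized, and when the same element is deleted from both. It is therefore also preserved under contraction.

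A minor-closed class $\mathcal M$ is *decomposable* if there are $k$ and $\ell$ with the following property. Every member has a tree-decomposition of adhesion at most $k$ in which each node has a torso that belongs to $\mathcal M$ and is $\ell$-close to a graphic or cographic matroid.

**Lemma 5.1** *Let $M$ and $M'$ be $\ell$-close.*

1. *If $M'$ is $b$-sparse, then $M$ is $(2^\ell b+\ell)$-sparse.*
2. *If $M$ has no $M^*(K_s)$ minor, then $M'$ has no $M^*(K_{s'})$ minor, where $s'$ depends only on $s$ and $\ell$.*

*Proof.* (1) To pass from a row space to one of its hyperplanes, list the rows outside the hyperplane and replace them by the sums of consecutive ones. This at most doubles each column weight. We reach $U\cap U'$ in at most $\ell$ such steps, and then add at most $\ell$ rows.

(2) Otherwise a minor of $M^*$ is $\ell$-close to $M(K_{s'})$. This minor has rank at most $s'+\ell$. Adding $\ell$ rows makes all its columns distinct, so it has at least $2^{-\ell}\binom{s'}2$ distinct columns. For large $s'$, Theorem 2.1 gives an $M(K_s)$ minor of $M^*$, a contradiction. □

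Graphic matroids are 2-sparse. For cographic matroids we quote two results, using that the row space of $M^*(G)$ is the cycle space of $G$.

**Theorem 5.2** *Let $G$ be a multigraph.*

1. (Knauer [9, Theorem 1.2]) *If $M^*(G)$ has rank $r\ge2$, then it is $O(\log r)$-sparse.*
2. (Geniet and Giocanti [7, Theorem 1.3], with [9, Lemma 3.4] for loops and parallel edges) *If $G$ has no $K_s$ minor, then $M^*(G)$ is $O_s(1)$-sparse.*

**Proof of Theorem 1.1.** A member of rank at most $r$ has torsos of rank at most $r$. By Lemma 5.1(1) and Theorem 5.2(1), the torsos in its decomposition are $O(\log r)$-sparse. Theorem 1.2(2) gives $\kappa_{\mathcal M}(r)=O(\log r)$.

For the lower bound in case 1 we use the usual girth count. For each $g$ there is a cubic graph $G$ of girth at least $g$ on $n=2^{O(g)}$ vertices [4]. A flat matrix of $M^*(G)$ has more than $n/2$ nonzero rows, and the support of each contains a cycle of $G$. There are $3n/2$ columns, so some column has weight at least $g/3$.

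If $\mathcal M$ omits a cographic matroid, then it omits some $M^*(K_s)$. By Lemma 5.1 and Theorem 5.2(2), the torsos are then $b$-sparse for a constant $b$. Case 2 follows from Theorems 1.2(2) and 4.1, and case 3 from Theorem 1.2(3). □

The general algorithm GA of [1] repeatedly deletes the complement of a flat. The number of independent sets that it outputs is the size of the largest deleted set. It has a constant ratio even in case 2, where no flat matrices of bounded column weight exist.

**Corollary 5.3** *Let $\mathcal M$ be decomposable and omit a cographic matroid. If GA always deletes a smallest cocircuit, then its approximation ratio on the loopless members of $\mathcal M$ is bounded.*

*Proof.* Theorem 1.2(1) gives a random representation with expected column weights at most a constant $K$. Let $X$ be the current nonempty ground set. Some outcome has at most $K|X|$ nonzero entries in $X$, and at least $\rho(X)$ of its rows meet $X$. So $M|X$ has a cocircuit of size at most $K|X|/\rho(X)$. This is at most $K$ times the covering number of $M$. □

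### 5.2 Regular matroids

**Corollary 5.4** *A minor-closed class $\mathcal M$ of regular matroids has bounded $\kappa$ if and only if it omits a cographic matroid. Otherwise $\kappa_{\mathcal M}(r)=\Theta(\log r)$.*

*Proof.* We use Seymour's theorem [12] in its tree form (see [8, Lemma 5.7] and [2, Theorem 6]). A regular matroid is obtained by 1-, 2- and 3-sums along the edges of a tree whose nodes carry matroids $M_v$. Each $M_v$ is graphic, cographic, or $R_{10}$ up to parallel elements.

Represent each $M_v$ in its own space, and identify the shared points and triangles. In the resulting representation, the port of an edge lies in the span of the shared set. Every nonzero vector of that span is a shared element. So the adhesion is at most 2, and every torso at $v$ is a restriction of $M_v$ up to loops and parallel elements.

Such a torso is graphic, cographic, or of rank at most 5. In the last case it is 5-close to a matroid of rank 0. By Lemma 2.3 we can choose the torso in $\mathcal M$, so $\mathcal M$ is decomposable.

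Finally, $T_{1,4}$ is $AG(3,2)$ with one point deleted. This is $F_7^*$, which is not regular. So case 2 of Theorem 1.1 cannot occur. □

### 5.3 Sums of perturbed graphic matroids

Let $\mathcal L$ be the class of binary matroids all of whose 3-connected minors are 1-close to graphic matroids.

**Corollary 5.5** *The class $\mathcal L$ is minor-closed and decomposable, omits a cographic matroid, and has $\kappa_{\mathcal L}(r)=\Theta(\sqrt{\log r})$.*

*Proof.* The class is minor-closed by definition. Every matroid is obtained by 1- and 2-sums along a tree from circuits, cocircuits and 3-connected minors [11, Section 8.3]. As in the preceding proof, $\mathcal L$ is therefore decomposable, with $k=\ell=1$.

A 3-connected minor of a tower with at least four elements is a minor of some $T_{1,n}$. Removing the row of the tip from $T_{1,n}$ leaves $M(K_n)$ with a loop. Hence $\mathcal L$ contains all towers.

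Suppose that $\mathcal L$ contained the 3-connected matroids $M^*(K_s)$ for all $s\ge4$. Then every cographic matroid would be 1-close to a graphic one, and so 5-sparse by Lemma 5.1. This contradicts the girth count above. Thus case 2 of Theorem 1.1 applies. □

In dual terms, the theorem of Geniet and Giocanti extends from graphs to regular matroids: those with no $M(K_s)$ minor have bounded basis number. It does not extend to binary matroids.
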